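# Analysis of Rollout and Policy Iteration for Deterministic LP-Based Controls in Single-Leg Revenue Management

Claude

*Autonomous unpublished manuscript*

Re-solved booking limit and bid price controls lose revenue of order $\sqrt{k}$ in a single-leg problem of scale $k$. We determine how much of this loss is removed by rollout, the improvement step of policy iteration. We assume unit-size Poisson requests, exact policy evaluation, and a nondegenerate deterministic linear program. For any number of products and any fixed $r$, the regret after $r$ rounds is $k^{1/2^{r+1}+o(1)}$. Thus each round takes the *square root* of the regret, and no fixed number of rounds makes it bounded. The reason is that the iterates alternate between selling the marginal product as early as possible and as late as possible. For two products, we show that order $\log\log k$ rounds are necessary and sufficient for bounded regret, and that sufficiency holds from every monotone starting control. Also for two products, averaging two consecutive iterates gives bounded regret immediately.

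*Subject classifications:* revenue management; approximations/heuristics; dynamic programming: rollout, policy iteration.

## 1. Introduction

A firm sells a fixed stock of seats before a deadline. Requests for several fare products arrive at random, and each must be accepted or refused on the spot. Common controls for this revenue management (RM) problem solve a deterministic linear program (DLP) and read its solution as booking limits or bid prices. Jasin and Kumar (2013) proved that both readings lose $\Omega(\sqrt k)$ in a problem of scale $k$, however often the DLP is re-solved.

This loss is avoidable. Bounded regret is attained by probabilistic allocation under nondegeneracy (Jasin and Kumar 2012) and by suitably placed thresholds in general (Arlotto and Gurvich 2019, Bumpensanti and Wang 2020, Vera and Banerjee 2021, Banerjee et al. 2024). It is also attained by acting greedily on simulated hindsight values (Besbes et al. 2022).

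Those remedies replace the control with a different one. Dynamic programming offers a way to repair the control already in use: compute its expected revenue, and take the resulting marginal values as new bid prices. One such step is called *rollout* (Bertsekas et al. 1997), and its repetition is *policy iteration* (Howard 1960). Bertsimas and Popescu (2003) applied rollout to DLP-based bid prices, and Secomandi (2008) related it to re-solving.

The general guarantee for rollout is only that it does no harm. Policy iteration is a form of Newton's method (Puterman and Brumelle 1979), so one might hope that a round squares the relative loss $k^{-1/2}$ and yields bounded regret. On the other hand, there are decision processes on which it needs exponentially many rounds to terminate (Fearnley 2010). Quantitative gains are known for rollout in some knapsack problems (Mastin and Jaillet 2015). We know of no result on its order of regret in RM.

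Can rollout do for booking limits and bid prices what re-solving cannot? For a single leg with unit-size requests, we find the exact exponents. The $\sqrt k$ loss is the first term of the sequence
$$k^{1/2},\quad k^{1/4},\quad k^{1/8},\quad\ldots,$$
which gives, up to factors $k^{o(1)}$, the regret after $0,1,2,\ldots$ rounds. We also identify the protection levels of every iterate.

For two products we prove a stronger, nonasymptotic statement. The rollout of *any* monotone control performs essentially as well over a horizon $t$ as that control does over a horizon of order $\sqrt{t\log t}$. As a result, $\log_2\log k+O(1)$ rounds give bounded regret, and this order is necessary from a DLP-based start. Halving exponents also appear in upper bounds for specially designed re-solving schedules (Jasin and Kumar 2012, Li et al. 2024). Here they are produced by the generic algorithm, and they come with matching lower bounds.

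Sections 2 and 3 give the model and the controls. Section 4 treats a fixed number of rounds, §5 a growing number, and §6 two ways to speed up the iteration. Section 7 concludes. All proofs are in the appendix.

## 2. Model, Setting, and Assumptions

### 2.1. Model

There are $n\ge2$ products with fares $f_1>\cdots>f_n>0$. Each sale uses one seat. Requests for the products arrive as independent Poisson processes with rates $\lambda_j>0$. Put $\mu_j=\lambda_1+\cdots+\lambda_j$ and $\mu_0=0$.

Time is always measured *backward*, so $t$ is the time to go. Let $\Lambda_j(t)$ be the total number of requests for products $1,\ldots,j$ in the last $t$ time units.

A *control* $\pi$ accepts product $j$ at time $t$ and inventory $x$ with probability $A_j(t,x)$, where $A_j$ is measurable and $A_j(t,0)=0$. Refusing the highest fare never helps, so we fix $A_1(t,x)=1$ for $x\ge1$. Let $V_\pi(t,x)$ be the expected revenue, and let
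$$u_\pi(t,x)=V_\pi(t,x+1)-V_\pi(t,x)$$
be the marginal value of a seat.

### 2.2. Expected Regret

Let $H(t,x)$ be the expected revenue of a seller who sees all requests in advance. We write
$$\mathrm{Reg}_\pi(t,x)=H(t,x)-V_\pi(t,x),\qquad \overline{\mathrm{Reg}}_\pi(t)=\sup_x\mathrm{Reg}_\pi(t,x).$$

### 2.3. The Asymptotic Setting

The $k$th problem has horizon $k$ and capacity $\lfloor kC\rfloor$. Its regret is denoted by $\mathrm{Reg}^k_\pi$. We call $C$ *nondegenerate* if $\mu_{j-1}<C<\mu_j$ for some $j\ge2$. Up to a change of time scale, this is the setting of Jasin and Kumar (2013) with unit consumption. Statements about $\overline{\mathrm{Reg}}$ cover all capacities and need no such assumption.

## 3. Control Definitions

### 3.1. DLP-Type Controls

A control is *monotone* if each $A_j(t,x)$ is nondecreasing in $x$. It has *protection levels* $b_j(t)\in\{0,1,\ldots\}$ if it accepts product $j$ exactly when $x>b_j(t)$. In that case $b_1=0$.

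**Definition 1.** A control is of *DLP type* if it has protection levels and, for some constant $K$,
$$|b_j(t)-\mu_{j-1}t|\le K(1+\sqrt t)\quad\text{for all } j \text{ and } t.$$

The DLP allocates $\min\{\lambda_jt,(x-\mu_{j-1}t)^+\}$ seats to product $j$. Hence, when they are re-solved at every request, the additive bid price, the certainty equivalent bid price, and the booking limit with quotas rounded up are all of DLP type.

The re-solved expected marginal seat revenue rules EMSR-a and EMSR-b are also of DLP type, because they protect fixed quantiles of higher-fare demand (Talluri and van Ryzin 2004, chapter 2).

### 3.2. Rollout

**Policy iteration**
Given a control $\pi_0$, for $r=0,1,\ldots$ do
*Step 1.* Compute $V_{\pi_r}$ exactly.
*Step 2.* Let $\pi_{r+1}$ accept product $j\ge2$ at $(t,x)$ if and only if $x\ge1$ and $f_j\ge u_{\pi_r}(t,x-1)$.

We call $\pi_{r+1}$ the *rollout* of $\pi_r$. By the policy improvement theorem, $V_{\pi_{r+1}}\ge V_{\pi_r}$ at every state.

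## 4. Analysis of a Fixed Number of Rounds

Our main result gives both the performance and the shape of every iterate.

**Theorem 1.** *Let $n\ge2$, let $\pi_0$ be of DLP type, and fix $r\ge0$. If $C$ is nondegenerate, then as $k\to\infty$,*
$$\mathrm{Reg}^k_{\pi_r}=k^{1/2^{r+1}+o(1)}.$$
*Moreover, $\pi_r$ has protection levels for all large $t$. For $j\ge2$ they equal, up to $o(\sqrt{t\log t})$,*
$$\mu_{j-1}t+\sqrt{(1-2^{-r})\,\mu_{j-1}\,t\log t}\qquad(r\text{ even}),$$
$$\mu_jt-\sqrt{(1-2^{-r})\,\mu_j\,t\log t}\qquad(r\text{ odd}).$$

A single rollout therefore breaks the $\sqrt k$ barrier. Yet any fixed number of rounds leaves a polynomial loss, although the optimal control has bounded regret. The case $r=0$ also bears on a question of Jasin and Kumar (2013) about heuristics that use more than mean demand: the EMSR rules have the same exponent as the DLP controls.

The protection levels explain the slow progress. When $\mu_{j-1}t<x<\mu_jt$, the DLP says *how many* requests for product $j$ to accept, but not *when*. Even iterates accept them first, and odd iterates accept them last. Either way, the control soon loses the ability to correct demand fluctuations in one of the two directions.

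The following informal calculation shows why the iteration overshoots. Suppose a control sells early and has regret $t^\alpha$. An extra seat is then almost always sold to product $j$. With polynomially small probability it earns a higher fare, and it is much less likely to earn a lower one. Its value thus slightly exceeds $f_j$, so the rollout closes product $j$ on almost the whole interval.

Product $j$ reopens only near $x=\mu_jt$. From there the old control runs into trouble only in roughly the last $\sqrt t$ time units, and it loses about $t^{\alpha/2}$. This loss is spread over about $\sqrt t$ inventory levels, so the premium on a seat is about $t^{\alpha/2-1/2}$. The new protection level sits where the Gaussian risk of a surplus equals this premium.

## 5. Analysis of the Number of Rounds

Theorem 1 does not say when bounded regret is reached, or what happens from other starting controls. We settle both matters for two products.

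**Theorem 2.** *Let $n=2$. There are constants $M$ and $t_0$, depending only on the fares and rates, with the following property. The rollout $\pi'$ of any monotone control $\pi$ has protection levels, and*
$$\overline{\mathrm{Reg}}_{\pi'}(t)\le\overline{\mathrm{Reg}}_\pi\big(M\sqrt{t\log t}\,\big)+1/t\qquad\text{for all }t\ge t_0.$$

The bound is unaffected by how badly $\pi$ behaves before the last $M\sqrt{t\log t}$ time units. Its leading coefficient is exactly one, so it can be iterated without accumulating constants.

**Theorem 3.** *Let $n=2$.*

1. *There is a constant $M_1$ such that, for every monotone $\pi_0$, all $r\ge0$ and all $k\ge3$,*
$$\overline{\mathrm{Reg}}_{\pi_r}(k)\le M_1k^{1/2^r}\log k.$$
*Furthermore, $\overline{\mathrm{Reg}}_{\pi_r}(k)\le M_1$ whenever $r\ge\log_2\log k+M_1$.*
2. *If $\pi_0$ is of DLP type, then $\overline{\mathrm{Reg}}_{\pi_r}(k)\le M_2k^{1/2^{r+1}}\sqrt{\log k}$ for all $r\ge0$ and $k\ge3$, with $M_2$ independent of $r$ and $k$.*
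3. *If $\pi_0$ is of DLP type and $C$ is nondegenerate, there is $\delta>0$ such that $\mathrm{Reg}^k_{\pi_r}\ge\exp(\sqrt{\log k})$ for all large $k$ and all $r\le\delta\log\log k$.*

Starting from re-solved booking limits or bid prices, policy iteration thus needs $\Theta(\log\log k)$ rounds to reach bounded regret.

## 6. Improving Rollout

Since overshooting is the difficulty, either a shorter step or a more central start should help. Both do.

**Theorem 4.** *Let $n=2$. Each of the following controls satisfies $\sup_t\overline{\mathrm{Reg}}(t)<\infty$.*

1. *The control whose protection level is the average, rounded down, of those of $\pi_r$ and $\pi_{r+1}$, where $\pi_0$ is of DLP type and $r\ge0$ is fixed.*
2. *The rollout of the static control that accepts product 2 with a fixed probability $\theta\in(0,1)$.*

For large $k$, half a step of policy iteration therefore beats any fixed number of full steps. Part 2 shows that the advantage of probabilistic allocation over booking limits, known under re-solving, also holds under rollout.

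## 7. Concluding Remarks

Rollout improves the order of regret of DLP-based controls, but it only halves the exponent each time. Our results are limited to one leg, unit consumption, and exact evaluation, and Theorems 2–4 are limited to two products. We have not proved the $\log\log k$ law for more products, and we make no claim about networks. The premiums that drive the oscillation are small, so the effect of simulation noise in Step 1 also deserves study.

## Appendix. Proofs

The letter $c$ denotes a positive constant that may change from line to line. It depends only on the fares, the rates and, where relevant, $C$. We drop the subscript $\pi$ when it is clear, and we write $X_s$ for the inventory at time $s$.

### A.1. Tools

**Poisson estimates.** Consider a martingale started at zero, with jumps of size at most one and predictable quadratic variation at most $a$. Bernstein's inequality (Shorack and Wellner 1986) gives
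$$\mathbf P(\sup|\text{martingale}|\ge y)\le2\exp\{-y^2/(2a+2y/3)\}.\tag{1}$$
Now take a Poisson process of rate $\mu\in\{\mu_1,\ldots,\mu_n\}$ on a long interval of length $l$. For $y\le l^{3/5}$, the bound (1) is at most $c\exp(-y^2/2\mu l)$. Conversely, for integers $m$ with $|m-\mu l|\le l^{3/5}$,
$$\mathbf P\big(\text{the count is }m\text{ and the path stays within }c\sqrt l\text{ of its chord}\big)\ge\frac{e^{-(m-\mu l)^2/2\mu l}}{c\sqrt l}.\tag{2}$$
This follows from Stirling's formula and the Dvoretzky–Kiefer–Wolfowitz inequality, since the arrival times are uniform given the count. Summing (2) over about $\sqrt l$ values of $m$ gives the tail lower bounds used below.

**Loss.** For a fixed $j\ge2$, define
$$L(t,x)=f_jx+t\sum_{i<j}\lambda_i(f_i-f_j)-V(t,x).$$
Then $L(0,x)=f_jx$. Counting decisions between $t$ and a stopping time $s$ gives
$$L(t,x)=\mathbf E\Big[\sum_{i<j}(f_i-f_j)\,\#\{\text{refusals of }i\}+\sum_{i>j}(f_j-f_i)\,\#\{\text{sales of }i\}+L(s,X_s)\Big].\tag{3}$$
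Define $L_H$ in the same way from $H$, so that $\mathrm{Reg}=L-L_H$. The hindsight seller incurs no loss when $\Lambda_{j-1}(t)\le x\le\Lambda_j(t)$. Hence $0\le L_H(t,x)\le cte^{-t/c}$ when $x/t$ lies in a fixed compact part of $(\mu_{j-1},\mu_j)$.

**The spare seat.** Suppose the control is monotone during $[S,t]$. Run it from all inventory levels on the same requests and the same randomization. The paths from $x$ and $x+1$ differ by one *spare seat* until a request is accepted on the upper path only. We then say that the spare seat is *sold* to that request, and the two paths coincide afterward.

Let $X$ be the lower path. Then $u(t,x)$ is the expected payoff of the spare seat. The payoff is its fare if it is sold by time $S$, and $u(S,X_S)$ otherwise.

**Lemma 1.** *For $S\le s<t$ and all $x,y$, the probability that the spare seat is unsold at time $s$ and $X_s=y$ is at most $c/\sqrt{t-s}$.*

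*Proof.* We use the method of Nash (1958). Let $m(x)=\sum_i\lambda_iA_i(\cdot,x)$. It is nondecreasing in $x$, and $m(x)\ge\lambda_1$ for $x\ge1$. The path, killed when the spare seat is sold, has generator
$$G\phi(x)=m(x)\phi(x-1)-m(x+1)\phi(x).$$
The row and column sums of $G$ are nonpositive. So the backward and forward equations, started from a point mass, both keep $\|\phi\|_1\le1$. Also,
$$2\langle\phi,G\phi\rangle=-\sum_xm(x)\big(\phi(x)-\phi(x-1)\big)^2-\sum_x\big(m(x+1)-m(x)\big)\phi(x)^2\le-\lambda_1\|\nabla\phi\|_2^2.$$
Since $\|\phi\|_2^4\le\|\phi\|_\infty^2\le2\|\phi\|_2\|\nabla\phi\|_2$, the derivative of $\|\phi\|_2^2$ is at most $-\lambda_1\|\phi\|_2^6/4$. Thus $\|\phi\|_2^2\le c/\sqrt l$ after time $l$, for either equation. Split $[s,t]$ in half and apply the Cauchy–Schwarz inequality. ∎

### A.2. Proofs of Theorem 2 and of Theorem 3, Parts 1 and 2

*Proof of Theorem 2.* Take $j=2$ and let $\ell(t)=\min_xL_\pi(t,x)$. By (3), $\ell$ is nondecreasing. Here
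$$L_H(t,x)=(f_1-f_2)\,\mathbf E(\Lambda_1(t)-x)^++f_2\,\mathbf E(x-\Lambda_2(t))^+.\tag{4}$$

*Step 1: $L_\pi(t,\cdot)$ is unimodal.* Let $p(x)$ be the probability that the spare seat is sold to product 1, and let $q(x)$ be the probability that it is never sold. Then
$$L_\pi(t,x)-L_\pi(t,x+1)=u(t,x)-f_2=(f_1-f_2)p(x)-f_2q(x).$$
We apply the path-switching argument of Karlin and McGregor (1959). Run independent copies from $x<x'$. Suppose the first spare seat is never sold and the second is sold to product 1. The second path then reaches zero, so the paths meet while both seats are unsold. Exchanging their futures at the first meeting gives
$$q(x)p(x')\le p(x)q(x').$$

Thus $p/q$ is nonincreasing. It tends to zero as $x\to\infty$, locally uniformly in $t$, because $q\ge e^{-\mu_2t}$ and $p(x)\le\mathbf P(\Lambda_2(t)>x)$. Therefore $L_\pi(t,\cdot)$ strictly decreases up to a level $b'(t)$ and is nondecreasing afterward. This level is the protection level of $\pi'$, and it is locally bounded.

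*Step 2: $\mathrm{Reg}_{\pi'}(t,x)\le\ell(t)$ for every $x$.* Run $\pi'$ until the first time $s$ at which $X_s$ minimizes $L_\pi(s,\cdot)$. At that time,
$$L_{\pi'}(s,X_s)\le L_\pi(s,X_s)=\ell(s)\le\ell(t).$$
Before then, the path stays on one side of the set of minimizers. This is because it moves in unit steps, and $L_\pi$ is unimodal in $x$ and continuous in time.

If the path is above the minimizers, it accepts every request. The only other loss is then $f_2(x-\Lambda_2(t))^+$, incurred if it never stops. If the path is below them, it refuses product 2, so it refuses at most $(\Lambda_1(t)-x)^+$ requests for product 1. In this case it stops by time zero, when the minimizer is $0$. By (3) and (4), $L_{\pi'}(t,x)\le\ell(t)+L_H(t,x)$.

*Step 3: $\ell(t)\le\overline{\mathrm{Reg}}_\pi(s)+1/t$ for $s=M\sqrt{t\log t}$.* Under $\pi$, let $\phi(\tau,y)=\mathbf E[X_s\mid X_\tau=y]$. The coupling shows that the increments of $\phi$ in $y$ lie in $[0,1]$. Also $\phi(t,0)=0$ and $\phi(t,y)\ge y-\mu_2t$. Hence some $x\le ct$ has $\phi(t,x)$ within one of $(\mu_1+\mu_2)s/2$.

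Start $\pi$ from this $x$. The martingale $\phi(\tau,X_\tau)$ has jumps of size at most one, at rate at most $\mu_2$. By (1), for large $M$ and $t_0$,
$$\mathbf P\big(|X_s-(\mu_1+\mu_2)s/2|>\lambda_2s/4\big)\le t^{-3}.$$
It follows that $\mathbf EL_H(s,X_s)\le ct^{-2}$. The expected number of refusals of product 1 before time $s$ is at most $\lambda_1t\,\mathbf P(X_s=0)\le ct^{-2}$. Now (3) gives $\ell(t)\le L_\pi(t,x)\le\overline{\mathrm{Reg}}_\pi(s)+1/t$. ∎

*Proof of Theorem 3, parts 1 and 2.* Let $d_0=k$ and $d_{i+1}=M\sqrt{d_i\log d_i}$, stopping at the first index $i^*$ with $d_{i^*}<t_0$. Enlarge $t_0$ so that $d_{i+1}\le d_i^{2/3}$ for $i<i^*$. Then $\sum_{i<i^*}1/d_i\le c$, and Theorem 2 gives
$$\overline{\mathrm{Reg}}_{\pi_r}(k)\le\overline{\mathrm{Reg}}_{\pi_{r-i}}(d_i)+c,\qquad i=\min\{r,i^*\}.\tag{5}$$
By induction, $d_i\le M^2k^{1/2^i}\log k$. With $a_i=\log d_i$, we have
$$\log_2a_{i+1}\le\log_2a_i-1+c(\log a_i)/a_i.$$
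The last terms have a bounded sum, so $i^*\le\log_2\log k+c$. Every control satisfies $\overline{\mathrm{Reg}}(s)\le f_1\mu_2s$, and part 1 follows.

For part 2, consider a control with protection level $b=b_2$. If product 2 is never sold, product 1 is refused exactly as often as in hindsight. Otherwise it is refused at most $(\Lambda_1(\tau)-b(\tau))^+$ times, where $\tau$ is the time of the last sale of product 2.

Similarly, if nothing is refused, the leftover is the same as in hindsight. Otherwise it is at most $(b(\tau)-\Lambda_2(\tau))^++1$, where $\tau$ is the time of the last refusal. Hence
$$\overline{\mathrm{Reg}}(t)\le f_1\,\mathbf E\Big[1+\sup_{\tau\le t}(\Lambda_1(\tau)-b(\tau))^++\sup_{\tau\le t}(b(\tau)-\Lambda_2(\tau))^+\Big].\tag{6}$$
For a control of DLP type, this is $O(1+\sqrt t)$ by (1). Substituting in (5) proves part 2. ∎

### A.3. Regular Controls and Their Regret

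We now define a class of controls that is preserved by rollout. Let $\sigma(t)=\sqrt{2t\log t}$. Fix
$$\eta\in\{1,-1\},\qquad\alpha\in(0,1/2],\qquad\epsilon>0,\qquad T\ge\exp(\epsilon^{-2}),$$
and put $\beta=1/2-\alpha$. Let $(\nu_j,\bar\nu_j)$ equal $(\mu_{j-1},\mu_j)$ if $\eta=1$, and $(\mu_j,\mu_{j-1})$ if $\eta=-1$.

**Definition 2.** A control is *$(\eta,\alpha,\epsilon,T)$-regular* if the following hold for every $t\ge T$.

- (R1) It has protection levels at time $t$, and $\big|\eta(b_j(t)-\nu_jt)-\sqrt{\nu_j\beta}\,\sigma(t)\big|\le\epsilon\sigma(t)$ for $j\ge2$.
- (R2) $V(t,x)\ge t\sum_if_i\lambda_i-f_n/2$ for $x\ge4\mu_nt$.

Monotonicity is not required for $t<T$. Regularity is preserved when $T$ is increased. Since $0\le V\le t\sum_if_i\lambda_i$, we always have $|u(t,x)|\le ct$. For $t\ge T$ and $x\ge4\mu_nt$, (R2) gives $|u(t,x)|\le f_n/2$.

From now on we assume $\epsilon\le\alpha/c_1$. The large constant $c_1$ is chosen after all other constants. For $t\ge T$ we have $\sqrt t\le\epsilon\sigma(t)$. Constants and fixed powers of $\log t$ or $1/\epsilon$ are at most $t^{c\epsilon}$, and we absorb them without comment.

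**Coordinates.** Fix $j\ge2$ and drop it from $\nu$ and $\bar\nu$. Define
$$Y_s=\eta(X_s-\nu s),\qquad Z_s=\eta(\bar\nu s-X_s)=\lambda_js-Y_s,$$
$$g(s)=\eta(b_j(s)-\nu s),\qquad h(s)=\sqrt{\nu\beta}\,\sigma(s).$$
Thus $Y$ is the distance from the end of $(\mu_{j-1}s,\mu_js)$ that is *near* $b_j$, and $Z$ is the distance from the *far* end. Between times $t$ and $s<t$, each distance changes by $\text{noise}(s)-\text{noise}(t)$, plus unit steps as follows.

| Distance | Noise | Up step | Down step |
|---|---|---|---|
| $X_s-\mu_{j-1}s$ | $\Lambda_{j-1}(s)-\mu_{j-1}s$ | refusal of a product $i<j$ | sale of a product $i\ge j$ |
| $\mu_js-X_s$ | $\mu_js-\Lambda_j(s)$ | sale of a product $i>j$ | refusal of a product $i\le j$ |

Write $W$ for the noise of $Y$ and $B$ for the noise of $Z$. Their rates are $\nu$ and $\bar\nu$. Let $c_0=\min_i\lambda_i/2$. For $s\ge T$, condition (R1) gives the following rules.

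- $Y$ steps down only from $Y\ge g(s)$, and up only from $Y\le-c_0s$.
- $Z$ steps down only from $Y\le g(s)$, and up only from $Z\le\epsilon\sigma(s)$.
- The spare seat can be sold to product $j$ only at $Y=g(s)$. It can be sold to another product only where $Y\le-c_0s$ or $Z\le\epsilon\sigma(s)$.

In the *free zone* $\{Y>g(s),\ Z>\epsilon\sigma(s)\}$, the spare seat cannot be sold and $Z$ moves by noise alone.

**Outcomes.** We follow paths down to the cutoff time $S=T$, except in case II of §A.4, where $S=0$. Let $m_S=\lceil4\mu_nS\rceil$. Unless it is sold to product $j$, the spare seat has one of three outcomes:

- *high*, if it is sold to a product $i<j$;
- *low*, if it is sold to a product $i>j$, or is unsold with $X_S\ge m_S$;
- *undecided*, if it is unsold with $X_S<m_S$.

For $\eta=1$ we call high outcomes *near* and low outcomes *far*. For $\eta=-1$ we reverse the names.

Let $N$ and $F$ count the up steps of $Y$ and $Z$ until time $S$. Add $(X_S-m_S)^+$ to whichever of the two counts belongs to the distance $\mu_js-X_s$. Comparing adjacent paths and telescoping gives the *counting rule*: among the spare seats between two inventory levels, the number of near outcomes equals the difference of $N$ between those levels. The larger $N$ belongs to the level with smaller $Y$. The same rule holds for far outcomes, with $F$ and $Z$.

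Let $\mathcal G$ be the event that $|W(s)|\le c_0s/8$, $|B(s)|\le c_0s/8$ and $\Lambda_n(s)\le2\mu_ns$ for all $s\ge T$. By (1), $\mathbf P(\mathcal G^c)\le ce^{-T/c}$.

**Lemma 2.** *Start a regular control at time $t\ge T$, and let $\Xi(t)=\sup_{T\le s\le t}(W(s)-g(s)+2)^+$. On $\mathcal G$, the following hold.*

*(a) $N\ge W(t)-Y_t-cT$ and $F\ge B(t)-Z_t-cT$.*

*(b) If $Y_t\ge g(t)$, then $N\le c(\Xi(t)+T)$.*

*(c) $Z_s\ge\min\{Z_t-B(t)+B(s),\,c_0s/2\}$ for $s\in[T,t]$. If $Z_s>\epsilon\sigma(s)$ throughout $[T,t]$, then $F\le cT$.*

*In addition:*

*(d) $\mathbf E\,\Xi(t)\le t^{\alpha+c\epsilon}$.*

*(e) If $T\le\tau\le t$ and $Z_t\ge\lambda_j\tau+\sigma(t)$, then $\mathbf P\big(Y_\tau\le h(\tau)+2\epsilon\sigma(\tau)\big)\ge1/2$.*

*Proof.* (a) The number of up steps of $Y$ is at least $Y_S-Y_t+W(t)-W(S)$. The first distance in the table is at least $-cT$ at time $S$, and the second is at least $-cT-(X_S-m_S)^+$. This gives the bound on $N$. The proof for $F$ is the same.

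(b) By considering the most recent down step, or the start if there is none, we get
$$Y_s\ge W(s)-\Xi(t)\ge-c_0s/8-\Xi(t).$$
Up steps therefore occur only at times $s\le c\,\Xi(t)+T$. On $\mathcal G$ there are at most $c(\Xi(t)+T)$ requests at such times. The displayed inequality at $s=T$ bounds the leftover term.

(c) Just after a down step at time $\tau$, we have $Z\ge\lambda_j\tau-g(\tau)-2\ge c_0\tau$. On $\mathcal G$, noise cannot reduce this below $c_0s/2$ by time $s$. This proves the first claim. Under the second hypothesis, $Z$ has no up step before time $T$ and $Z_T>0$, which gives $F\le cT$.

(d) Cover $[T,t]$ by at most $c\epsilon^{-1}\log t$ blocks $[\tau/(1+\epsilon),\tau]$. On such a block, $g-2\ge h(\tau)-c\epsilon\sigma(\tau)$. Integrating the tail bound (1) shows that the block contributes at most $c\,\sigma(\tau)\tau^{-\beta+c\epsilon}$.

(e) If $Z$ has no down step before time $\tau$, then $Y_\tau\le B(t)-B(\tau)-\sigma(t)$. The right side is negative with probability at least $3/4$. Otherwise, let $\tau'$ be the time of the most recent down step. The slope of $h+\epsilon\sigma$ is below $\lambda_j/2$, so
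$$Y_\tau\le h(\tau)+\epsilon\sigma(\tau)+2+\big[B(\tau')-B(\tau)-\lambda_j(\tau'-\tau)/2\big].$$
The supremum of the bracket over $\tau'\ge\tau$ has mean at most $c$. Markov's inequality completes the proof. ∎

**Lemma 3.** *If the control is regular, $C$ is nondegenerate, and $k\ge T^{2/\alpha}$, then*
$$k^{\alpha-c\epsilon}\le\mathrm{Reg}^k\le k^{\alpha+c\epsilon}.$$

*Proof.* Take $j$ with $\mu_{j-1}<C<\mu_j$, so that $Y_k$ and $Z_k$ are of order $k$. Increase $T$ to $k^{\alpha/2}$. Then $\mathbf P(\mathcal G^c)\le k^{-10}$. We have $f_j(y-\mu_nT)^+\le L(T,y)\le f_jy+cT$, so (3) gives
$$\mathbf EN/c\le L(k,\lfloor kC\rfloor)\le c\,\mathbf E[N+F]+cT.$$
Both counts are at most $\Lambda_n(k)+ck$, so events of probability $O(k^{-10})$ contribute at most $c$. The upper bound now follows from (1) and Lemma 2(b)–(d).

For the lower bound, apply Lemma 2(e) with $\tau=Z_k/(2\lambda_j)$. Independently of that event, $W(\tau)\ge h(\tau)+4\epsilon\sigma(\tau)$ has probability at least $k^{-\beta-c\epsilon}$. When both events and $\mathcal G$ occur, Lemma 2(a) gives $N\ge\sqrt\tau$. Finally, $L_H(k,\lfloor kC\rfloor)\le c$. ∎

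### A.4. The Marginal Value near the Far End

Define
$$w=\eta(u-f_j),\qquad\gamma=\frac12-\frac\alpha2\in\Big[\frac14,\frac12\Big),\qquad z=\frac{Z_t}{\sqrt{\bar\nu}\,\sigma(t)}.$$
We treat two cases together.

- *Case I.* The control is regular and $t\ge T^{20/\alpha}$.
- *Case II.* The control is regular, $n=2$, and $t\ge T^{10}$. In addition, the control is monotone at all times, and $\overline{\mathrm{Reg}}(s)\le s^{\alpha+\epsilon}$ for $s\ge T$.

**Lemma 4.** *In both cases, if $1/5\le z\le3$, then*
$$t^{-\gamma-c\epsilon}-t^{-z^2+c\epsilon}\le w(t,x)\le t^{-\gamma+c\epsilon}-t^{-z^2-c\epsilon}.\tag{7}$$
*In case I, moreover, $|w(t,x)|\le c$ for all $x$, and $w(t,x)\ge1/c$ if $Y_t\le-c_0t/2$.*

*Proof.* Increase $T$ to $t^{\alpha/20}$ in case I, and to $t^{1/10}$ in case II. Then $\mathbf P(\mathcal G^c)\le t^{-10}$. Recall that $S=T$ in case I and $S=0$ in case II.

Let $p$ and $q$ be the probabilities of near and far outcomes. These outcomes contribute amounts in $[1/c,c]$ and $[-c,-1/c]$ to $w$, respectively. A sale to product $j$ contributes zero. In case I, Lemma 1 shows that undecided outcomes have probability at most $cT/\sqrt t$, and that they contribute at most $cT^2/\sqrt t$ in absolute value. In case II they do not occur. In particular, $|w|\le c$.

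If $Y_t\le-c_0t/2$, the rule for up steps shows that $Y_s\le-c_0s/4$ throughout $[T,t]$ on $\mathcal G$. In case I the outcome is then near or undecided, so $w\ge1/c$.

It remains to estimate $p$ and $q$ when $1/5\le z\le3$. Write $y=Z_t$.

*Lower bound on $p$.* Put $\tau=y/\lambda_j$, which is of order $\sigma(t)$, and put $\tau_1=(1-\epsilon)\tau$. At time $2\tau$, consider the inventory levels with
$$(1-2\epsilon)y\le Z\le(1+\epsilon)y.$$
By (2), each of them is reached within the free zone with probability at least $t^{-1/2-c\epsilon}$. Let path 1 start from the level with the largest $Z$, and path 2 from the level with the smallest $Z$.

By Lemma 2(e), path 1 has $Y_\tau\le h(\tau)+2\epsilon\sigma(\tau)$ with probability at least $1/2$. Since $\epsilon y$ is much larger than $\sigma(\tau)$, path 2 stays in the free zone until time $\tau_1$, except with probability $t^{-10}$.

For a constant $K_1$, consider the event
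$$W(\tau)-W(\tau_1)\ge K_1\epsilon\sigma(\tau),\qquad\sup_{s\le\tau_1}\big|W(s)-h(\tau)s/\tau_1\big|\le c\sqrt\tau.$$
It is independent of the history up to time $\tau$. By (2), its probability is at least $\tau^{-\beta-c(1+K_1^2)\epsilon}$.

Suppose all these events and $\mathcal G$ occur. Lemma 2(a), applied at time $\tau$, shows that path 1 has $N\ge(K_1-c)\epsilon\sigma(\tau)$. Because $h(s)/s$ is nonincreasing, we have $\Xi(\tau_1)\le c\epsilon\sigma(\tau)$. Lemma 2(b), applied at time $\tau_1$, then shows that path 2 has $N\le c\epsilon\sigma(\tau)$.

The constants $c$ in these bounds do not depend on $K_1$. Fix $K_1$ so large that the two counts differ by at least $\sqrt\tau$. By the counting rule, the probabilities of a near outcome from the chosen levels sum to at least $\tau^{\alpha-c\epsilon}$. Hence
$$p\ge t^{-1/2-c\epsilon}\,\tau^{\alpha-c\epsilon}\ge t^{-\gamma-c\epsilon}.$$

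*Upper bound on $p$.* By (1) and the rule for up steps, $Z_s\le c\,\sigma(t)$ throughout $[T,t]$, except with probability $t^{-10}$. So there is a time $d$ of order $\sigma(t)$ such that, outside this exceptional event, $Y_s\ge\lambda_js/2$ for all $s\in[d,t]$. No near outcome then occurs before time $d$. Lemma 1 and the counting rule give
$$p\le t^{-10}+ct^{-1/2}(1+\mathbf EN_d),$$
where $N_d$ is the count $N$ for the path started at time $d$ from $\lfloor(\mu_{j-1}+\mu_j)d/2\rfloor$.

In case I, Lemma 2(b) and (d) give $\mathbf EN_d\le c(d^{\alpha+c\epsilon}+T)$. In case II, (3) gives $\mathbf EN_d\le c(\overline{\mathrm{Reg}}(d)+1)\le cd^{\alpha+\epsilon}$. In both cases, $p\le t^{-\gamma+c\epsilon}$.

*Lower bound on $q$.* Now put $\tau=\epsilon t$. At time $\tau$, consider the levels with
$$K_2\epsilon\sigma(t)\le Z\le2\sqrt{\bar\nu}\,\sigma(\tau).$$
This interval is nonempty and lies in $(0,y)$. Choose the constant $K_2$ so large that the paths in (2) stay in the free zone. Each level is then reached, with the spare seat unsold, with probability at least $t^{-1/2-z^2-c\epsilon}$.

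The event $B(\tau)\ge(K_2+2)\epsilon\sigma(t)$ has probability at least $t^{-c\epsilon}$. On this event and $\mathcal G$, Lemma 2(a) shows that the path from the smallest $Z$ has $F\ge2\epsilon\sigma(t)-cT$. By Lemma 2(c) and (1), the path from the largest $Z$ has $F\le cT$, except with probability $c\tau^{-3}$.

The two counts therefore differ by at least $\sqrt t$ with probability at least $t^{-c\epsilon}$. The counting rule yields $q\ge t^{-z^2-c\epsilon}$.

*Upper bound on $q$.* By Lemma 2(c) and (1), outside an event of probability $t^{-z^2+c\epsilon}$,
$$Z_s\ge\min\{2\epsilon\sigma(t),\,c_0s/2\}>\epsilon\sigma(s)\quad\text{for all }s\in[T,t].$$
In case I this excludes a far outcome.

In case II, a far outcome can then occur only after time $T$, and only from a level with $Z_T\ge c_0T/2$. By the counting rule and (3), the probabilities of a far outcome from these levels sum to at most $c(\overline{\mathrm{Reg}}(T)+1)$. By Lemma 1, they add at most $cT^{\alpha+\epsilon}/\sqrt t$ to $q$.

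The extra term is $cT^2/\sqrt t$ in case I and $cT^{\alpha+\epsilon}/\sqrt t$ in case II. Each is at most $t^{-\gamma-\alpha/4}$, which is negligible compared with $p$. Combining the four bounds proves (7). ∎

### A.5. Rollout Preserves Regularity

**Lemma 5.** *There is a constant $c_2\ge1$ such that the rollout of an $(\eta,\alpha,\epsilon,T)$-regular control is $(-\eta,\alpha/2,c_2\epsilon,T')$-regular, with $T'=T^{200/\alpha^2}$. If the control satisfies the hypotheses of case II, one can take $T'=T^{10}$.*

*Proof.* Condition (R2) is inherited because rollout does not decrease $V$. To prove (R1), fix $j\ge2$ and $t\ge T'$.

By (7), there is a *band* $|z-\sqrt\gamma|\le c\epsilon$ with the following property. Within $1/5\le z\le3$, we have $w<0$ for $z$ below the band and $w>0$ for $z$ above it. It therefore suffices to show that $\{x:u(t,x)>f_j\}$ is an initial segment of the nonnegative integers. Its endpoint is then the new protection level, and it lies within one seat of the band, which gives (R1).

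In case II this is Step 1 of §A.2. In case I, put $T_1=t^{\alpha/10}\ge T^{20/\alpha}$, so that Lemma 4 applies at all times $s\ge T_1$. We treat three regions.

*Step 1: $w(t,x)<0$ when $z<1/4$.* Follow the spare seat until it is sold, or $Z_s\ge\sqrt{\bar\nu}\,\sigma(s)/4$, or $s=T_1$.

A sale is a far outcome and contributes at most $-1/c$. On reaching the curve, (7) gives $w\le-t^{-1/10}$. If the path is stopped at $T_1$ with $X\ge4\mu_nT_1$, then necessarily $\eta=1$, and (R2) gives $w\le-f_n/2$. By Lemma 1, the remaining possibilities have probability at most $cT_1/\sqrt t$, and on them $|w|\le c$. Since $T_1/\sqrt t\le t^{-9/20}$, the total is negative.

*Step 2: $w(t,x)>0$ when $z>3$.* By Lemma 4, we may assume $Y_t>-c_0t/2$. Consider the region
$$\mathcal D=\big\{s>T_1,\ \ Y_s>-c_0s/2,\ \ Z_s>\sqrt{\bar\nu}\,\sigma(s)/4\big\}.$$
Inside $\mathcal D$, the spare seat can be sold only to product $j$. Let $\hat p(x)$ be the probability that it leaves $\mathcal D$ unsold through the side $Y_s\le-c_0s/2$. Let $\hat q(x)$ be the probability that it leaves unsold in any other way. Lemma 4 gives
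$$\hat p/c-c\,\hat q\le w\le c(\hat p+\hat q).\tag{8}$$

Let $x_0$ be the level with the largest $z\le3$. Apply (1) and Lemma 2(c), with $T$ increased to $T_1$. They show that the path from $x_0$ leaves through the other curved side with probability at most $t^{-5}$. Lemma 1 bounds the exits at time $T_1$, so $\hat q(x_0)\le cT_1/\sqrt t$. By (7), $w(t,x_0)\ge t^{-\gamma-c\epsilon}$. Together with (8), this yields
$$\hat q(x_0)\le t^{-\alpha/4}\,\hat p(x_0).$$

Now run independent copies from $x$ and $x_0$. The first has the smaller initial $Y$. Suppose the second leaves unsold through $Y_s\le-c_0s/2$, while the first leaves unsold elsewhere. Then the copies must meet inside $\mathcal D$. Exchanging their futures gives $\hat q(x)\hat p(x_0)\le\hat p(x)\hat q(x_0)$, and hence $\hat q(x)\le t^{-\alpha/4}\hat p(x)$.

Also $\hat p(x)+\hat q(x)>0$, because with positive probability no request arrives. Thus (8) gives $w(t,x)>0$.

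*Step 3: there is a single crossing inside the band.* Write $v=u-f_j$, and let $x$ lie in the band. We show that $v(t,x)>0$ implies $v(t,x-1)>0$.

Put $s=399t/400$. Steps 1 and 2 hold at time $s$ as well, with the same $T_1$. So $v(s,\cdot)$ is positive at inventory levels below its band and negative at levels above it. Extend it by zero to the negative integers.

Let $P$ be the number of requests in $(s,t]$ for the products that are accepted in the free zone. It is Poisson with mean $m=\bar\nu(t-s)$. By (1), the paths from $x$ and $x-1$ stay in the free zone until time $s$, except with probability $t^{-10}$. Using $\mathbf E[P\psi(P)]=m\,\mathbf E\psi(P+1)$, we obtain, for any $m^*=O(t)$,
$$m\,v(t,x-1)-m^*\,v(t,x)=\mathbf E\big[(P-m^*)\,v(s,x-P)\big]+O(t^{-9}).\tag{9}$$

Choose $m^*$ so that $x-m^*$ is the center of the band at time $s$. The point $x-m$ has the same $Z$ at time $s$ as $x$ has at time $t$, whereas $\sigma(s)\le(1-1/800)\sigma(t)$. Hence $|m-m^*|$ is of order $\sigma(t)$, and $m^*>0$.

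The integrand in (9) is nonnegative unless $x-P$ lies in the band. By (1), that event has probability at most $t^{-1/c}$. By (7), its contribution is at most $\sigma(t)\,t^{-\gamma+c\epsilon-1/c}$ in absolute value.

The event $|P-m|\le2\sqrt m$ has probability at least $3/4$. On it, the level $x-P$ has $\sqrt\gamma+1/c\le z\le3$ at time $s$. By (7), this event contributes at least $\sigma(t)\,t^{-\gamma-c\epsilon}$.

For small $\epsilon$, the right side of (9) is therefore positive. This proves the implication. With Steps 1 and 2, it completes the proof. ∎

### A.6. Proofs of Theorem 1, Theorem 3 (Part 3), and Theorem 4

A control of DLP type is $(1,1/2,\epsilon,T)$-regular for every small $\epsilon$, with $\log T=K'\epsilon^{-2}$ and $K'$ independent of $\epsilon$. Condition (R1) follows from Definition 1. For (R2), note that from $x\ge4\mu_nt$ every request is accepted unless $\Lambda_n(t)>2\mu_nt$, and this event has exponentially small probability.

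*Proof of Theorem 1.* Fix $r$ and take $\epsilon$ small. By Lemma 5, $\pi_r$ is $((-1)^r,2^{-r-1},c_2^r\epsilon,T_r)$-regular for some finite $T_r$. Since $\epsilon$ is arbitrary, Lemma 3 gives the regret exponent. Condition (R1), with $2\beta=1-2^{-r}$, gives the protection levels. ∎

*Proof of Theorem 3, part 3.* Let $R=\lfloor\delta\log\log k\rfloor$ and $\epsilon_0=(2c_2)^{-R}/(2c_1)$. For $r\le R$, put
$$\alpha_r=2^{-r-1},\qquad\epsilon_r=c_2^r\epsilon_0\le\alpha_r/c_1,\qquad\log T_r=10^rK'\epsilon_0^{-2}.$$
All iterates are monotone, by Theorem 2. If $K'$ is large, part 2 gives $\overline{\mathrm{Reg}}_{\pi_r}(s)\le s^{\alpha_r+\epsilon_0}$ for all $s\ge T_0$. So case II of Lemma 5 applies in every round, and $\pi_R$ is $((-1)^R,\alpha_R,\epsilon_R,T_R)$-regular.

The quantity $(2/\alpha_R)\log T_R$ grows at most exponentially in $R$. For small $\delta$ and large $k$, it is therefore at most $\log k$. Lemma 3 then gives
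$$\mathrm{Reg}^k_{\pi_R}\ge k^{\alpha_R/2}\ge\exp(\sqrt{\log k}).$$
Earlier iterates have at least as much regret. ∎

*Proof of Theorem 4.* By (1), the bound (6) is finite uniformly in $t$ whenever $b$ is locally bounded and $b(t)/t$ tends to a limit in $(\mu_1,\mu_2)$. (That thresholds with such slopes have bounded regret is known; see Arlotto and Gurvich 2019 and Banerjee et al. 2024.)

In part 1, Theorem 1 shows that the limit is $(\mu_1+\mu_2)/2$. Local boundedness was proved in §A.2.

In part 2, let $\rho=\lambda_1+\theta\lambda_2$ and $\bar f=(f_1\lambda_1+f_2\theta\lambda_2)/\rho>f_2$. The static control has
$$u(t,x)=\bar f\,\mathbf P(\mathrm{Poisson}(\rho t)>x).$$
Its rollout therefore protects a fixed quantile of this distribution. That quantile is $\rho t+O(1+\sqrt t)$, and $\rho\in(\mu_1,\mu_2)$. ∎
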